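# An elementary proof of corrected optimality conditions for pessimistic semivectorial bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wan, Chen and Wang used coderivative calculus to derive KM- and KN-stationarity conditions for the scalarized pessimistic semivectorial bilevel problem. Their theorem is false as printed: one sign is wrong, and the conditions can fail at a worst-case weight vector. We correct the sign and prove both sets of conditions at local minimax points, under their smoothness, regularity, calmness, qualification and inner semicompactness or semicontinuity assumptions. The proof rests on linear programming duality, a comparison of lower-level solutions, and separation. It requires no sensitivity analysis of the bilevel value functions and removes a closedness assumption. For a general local minimizer of the pessimistic objective it gives conditions with several weights, when the assumptions are imposed at all relevant weights.

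**MSC:** 90C26; 90C29; 90C31; 90C46

**Keywords:** pessimistic bilevel programming; multiobjective lower level; local minimax point; calmness; weak sharp minimum; optimality condition

## 1 Introduction

In a semivectorial bilevel problem, a model due to Bonnel and Morgan [2], the follower answers the leader's decision by solving a multiobjective program. Let
$$X=\{x\in R^n\mid G(x)\le0\},\qquad Z(x)=\{z\in R^m\mid g(x,z)\le0\},$$
where $G$ has $q$ components and $g$ has $p$. Let $\Psi_{\rm wef}(x)$ be the set of weakly efficient points of $f(x,\cdot):R^m\to R^l$ on $Z(x)$. A leader with cost $F$ who guards against the worst answer solves
$$\min_{x\in X}\ \max_{z\in\Psi_{\rm wef}(x)}F(x,z).\tag{1.1}$$
As in the smooth setting of [1], the following is assumed throughout.

**Hypothesis 1** The functions $F,f,g,G$ are continuous, and $Z(x)$ is nonempty and compact for $x\in X$.

In [3], Dempe, Gadhi and Zemkoho treated the optimistic problem by scalarizing $f$ with a weight vector $y$. In [4, 5], Dempe, Mordukhovich and Zemkoho developed the two-level value function method for scalar lower levels, and in [6] they extended it to nonsmooth data. In [1], Liu et al. combined these approaches to study (1.1). Their main result is [1, Theorem 4.4]. The proofs in [1, 4–6] are the closest earlier work. They pass through subdifferential estimates for marginal functions, a normal cone formula under calmness, and the coderivative criterion for the Lipschitz-like property. More recently, Stein and Zemkoho [7] obtained different conditions for scalar pessimistic problems through Wolfe duality. Yang, Jiang and Yue [8] studied stationarity for penalty methods with a fixed lower-level feasible set.

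Our aim is to prove [1, Theorem 4.4] without that calculus. The printed statement cannot be proved, and needs two repairs.

1. The term containing $\beta^t$ in the first equation of [1, (4.26)] must have a minus sign (Example 5.1).
2. The local optimality of $(x^*,y^*)$ must involve the weight $y^*$. It is not enough that $x^*$ minimize the pessimistic objective and that $y^*$ be some worst-case weight. Under that reading both parts of the theorem fail, and so does [1, Corollary 4.1] (Example 5.2). We use a condition satisfied by every local minimax point.

With these repairs, Theorem 4.1 gives both parts under the assumptions of [1], less one closedness assumption. The qualification condition [1, (4.16)] has two readings, and we treat both. Theorem 4.2 replaces the false corollary.

The proof has three steps. We move a lower-level solution at a nearby parameter back to $x^*$ and estimate its loss of optimality by a linear program. This estimate turns calmness into a weak sharp minimum at $x^*$, and hence into an exact penalty. The same estimate then yields multipliers for each direction of the leader, and separation combines them.

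The ingredients are classical. Perturbation along Mangasarian–Fromovitz directions, combined with linear programming duality, is as in Gauvin and Dubeau [9]. For weak sharp minima see Burke and Ferris [10]. Their role in bilevel penalization and calmness appears in Ye and Zhu [11] and Henrion and Surowiec [12]. The perturbed minimization in Lemma 4.3 is the Ekeland-type argument of Ioffe [13]. The separation step is standard in semi-infinite programming; compare [14, 15]. Jin, Netrapalli and Jordan [16] showed that global minimax points need not be stationary. Difficulties caused by treating weights as variables are discussed in [17, 18].

Section 2 collects the tools, and Section 3 states the reformulation and the assumptions. The proof occupies Section 4. Section 5 gives the counterexamples.

## 2 Preliminaries

### 2.1 Derivatives and set-valued mappings

**Definition 2.1** A map $\psi$ is *strictly differentiable* at $\bar u$ if
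$$\psi(u)-\psi(u')=\nabla\psi(\bar u)(u-u')+o(\|u-u'\|)\quad\text{as }u,u'\to\bar u.$$

Such a map is Lipschitz near $\bar u$. Moreover, $\nabla\psi$ is continuous on the set of points of strict differentiability.

**Definition 2.2** Let $\Xi$ have nonempty values near $\bar u$. It is *inner semicompact* at $\bar u$ if, whenever $u_k\to\bar u$, some sequence $z_k\in\Xi(u_k)$ has a convergent subsequence. It is *inner semicontinuous* at $(\bar u,\bar z)\in\operatorname{gph}\Xi$ if one can always choose $z_k\to\bar z$.

The *basic subdifferential* $\partial\psi(\bar u)$ of a continuous function consists of the limits of Fréchet subgradients at points tending to $\bar u$. It occurs in an assumption of [1]. Our proof uses only that it is nonempty when $\psi$ is Lipschitz near $\bar u$. Indeed, Rademacher's theorem gives points of differentiability tending to $\bar u$, and the gradients there are bounded.

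### 2.2 A tool from linear programming

Vector inequalities are componentwise.

**Lemma 2.1** *If $Be<0$ has a solution $e$, then for all vectors $c,r$,*
$$\inf\{\langle c,e\rangle\mid Be+r<0\}=\sup\{\langle\beta,r\rangle\mid\beta\ge0,\ c+B^\top\beta=0\}.$$
*The supremum is attained unless both sides are $-\infty$.*

*Proof* The solutions of $Be+r<0$ form a nonempty dense subset of those of $Be+r\le0$. Apply linear programming duality. □

## 3 Optimal value function reformulation and qualification conditions

For $x\in R^n$ and $y\in R^l$, put
$$\varphi(x,y)=\inf_{z\in Z(x)}\langle y,f(x,z)\rangle,\qquad \Psi(x,y)=\operatorname*{arg\,min}_{z\in Z(x)}\langle y,f(x,z)\rangle,$$
$$\varphi_p(x,y)=\sup_{z\in\Psi(x,y)}F(x,z),\qquad \Psi_o(x,y)=\operatorname*{arg\,max}_{z\in\Psi(x,y)}F(x,z).$$
Let $Y=\{y\in R^l\mid y\ge0,\ \|y\|=1\}$. The scalarized problem is
$$\min_{x\in X}\varphi_{pp}(x),\qquad\varphi_{pp}(x)=\max_{y\in Y}\varphi_p(x,y).\tag{3.1}$$
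The maximum is attained, because $\{(y,z)\mid y\in Y,\ z\in\Psi(x,y)\}$ is compact for $x\in X$. If the components of $f(x,\cdot)$ and $g(x,\cdot)$ are convex, then $\Psi_{\rm wef}(x)=\bigcup_{y\in Y}\Psi(x,y)$ [19], so (3.1) is (1.1). Convexity is not otherwise used. The next assumption is made in [1, Section 4.3].

**Hypothesis 2** $\Psi_o(x,y)\neq\emptyset$ for all $(x,y)$ near $X\times Y$.

A local solution $(x^*,y^*)\in X\times Y$ of (3.1) can be understood in two ways.

**(L)** For every sequence $x_k\to x^*$ in $X$ there are $y_k\to y^*$ in $Y$ with $\varphi_p(x_k,y_k)\ge\varphi_p(x^*,y^*)$ for large $k$.

**(M)** The point $x^*$ locally minimizes $\varphi_{pp}$ on $X$, and $y^*$ maximizes $\varphi_p(x^*,\cdot)$ on $Y$.

**Remark 3.1** Condition (L) holds at every local minimax point of $\varphi_p$ in the sense of [16], being the sequential form of the leader's inequality in that definition. It also holds if $x^*$ locally minimizes $\varphi_p(\cdot,y^*)$ on $X$.

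The passage to (1.1) in [1] uses (M). However, at the end of [1, Section 4.3] the subdifferential of $\varphi_{pp}$ is estimated with a single weight. The usual hypothesis for such an estimate is inner semicontinuity of $x\mapsto\arg\max_Y\varphi_p(x,\cdot)$ at $(x^*,y^*)$, and it is missing there. Together with (M), that hypothesis implies (L).

Fix $x^*\in X$. For $z\in Z(x^*)$, where the derivatives exist, write
$$A=A(z)=\nabla_xg(x^*,z),\qquad B=B(z)=\nabla_zg(x^*,z),\qquad a=a(y,z)=\nabla_zf(x^*,z)^\top y.$$
Let $A_I,B_I$ consist of the rows with $g_i(x^*,z)=0$. The multiplier sets are
$$N_G=\{\alpha\ge0\mid\langle\alpha,G(x^*)\rangle=0\},\qquad N(z)=\{\beta\ge0\mid\langle\beta,g(x^*,z)\rangle=0\},$$
$$\Lambda(y,z)=\{\gamma\in N(z)\mid a+B^\top\gamma=0\},$$
$$\Gamma_\lambda(y,z)=\{\beta\in N(z)\mid\nabla_zF(x^*,z)-\lambda a-B^\top\beta=0\}.$$

We call $x^*$ *upper-level regular* if $G$ is strictly differentiable at $x^*$ and no nonzero $\alpha\in N_G$ satisfies $\nabla G(x^*)^\top\alpha=0$. We call $z\in Z(x^*)$ *lower-level regular* if $f,g$ are strictly differentiable at $(x^*,z)$ and no nonzero $\beta\in N(z)$ satisfies $B^\top\beta=0$. In that case $B_Ie<0$ is solvable, by Gordan's theorem.

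For a pair $(y,z)$ with $z\in\Psi(x^*,y)$, the calmness condition [1, (4.14)] and the qualification condition [1, (4.16)] read as follows.

**(C)** There is $\kappa>0$ such that $\operatorname{dist}((x',y',z'),\operatorname{gph}\Psi)\le\kappa t$ whenever $t\ge0$ is small, $(x',y',z')$ is near $(x^*,y,z)$, $z'\in Z(x')$ and $\langle y',f(x',z')\rangle-\varphi(x',y')\le t$.

**(Q)** If $\lambda\ge0$, $\beta\in N(z)$, $\lambda a+B^\top\beta=0$ and $(\xi,\zeta)\in\partial(-\varphi)(x^*,y)\subset R^n\times R^l$, then
$$\lambda\xi=-\lambda\nabla_xf(x^*,z)^\top y-A^\top\beta.$$

The printed condition [1, (4.16)] equates a vector of $R^{n+l}$ with one of $R^n$. Condition (Q) is its weaker reading, which compares only the $x$-components. We write **(Q′)** for the full reading, which also requires $\lambda\zeta=-\lambda f(x^*,z)$.

## 4 Main results

### 4.1 The lower-level value function and its multipliers

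Let $z$ be lower-level regular. Suppose that $z_k\in Z(x_k)$, $(x_k,z_k)\to(x^*,z)$, $0<t_k\to0$ and $(x_k'-x_k)/t_k\to d$. Then
$$A_Id+B_Ie<0\quad\Longrightarrow\quad z_k+t_ke\in Z(x_k')\ \text{ for large }k.\tag{4.1}$$
Indeed, the constraints active at $(x^*,z)$ change by $t_k(A_Id+B_Ie)+o(t_k)$, and the others stay negative.

If also $z\in\Psi(x^*,y)$, then (4.1) shows that $\langle a,e\rangle\ge0$ whenever $B_Ie<0$. Hence $\Lambda(y,z)\ne\emptyset$ by Lemma 2.1.

**Definition 4.1** A pair $(y,z)$ with $z\in\Psi(x^*,y)$ is *qualified* if $z$ is lower-level regular, (C) holds, and $A^\top\gamma$ has the same value $b$ for all $\gamma\in\Lambda(y,z)$.

For a qualified pair, Lemma 2.1 gives
$$\inf\{\langle a,e\rangle\mid A_Id+B_Ie<0\}=\langle b,d\rangle\qquad\text{for all }d\in R^n.\tag{4.2}$$
The first lemma connects Definition 4.1 with the assumptions of [1].

**Lemma 4.1** *Let $y\in Y$.*

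(a) *If $\Psi(x^*,y)$ contains a lower-level regular point, then every limit $(x^*,y,z)$ of points of $\operatorname{gph}\Psi$ lies in $\operatorname{gph}\Psi$.*

(b) *Suppose that every sequence $(x_k,y_k)\to(x^*,y)$ has a subsequence along which some $z_k\in\Psi(x_k,y_k)$ converge to a lower-level regular point. If $z\in\Psi(x^*,y)$ is lower-level regular and* (C), (Q) *hold at $(y,z)$, then $(y,z)$ is qualified.*

*Proof* (a) Let $(x_k,y_k,z_k)\in\operatorname{gph}\Psi$ tend to $(x^*,y,z)$. Then $z\in Z(x^*)$. Take a regular $\bar z\in\Psi(x^*,y)$ and $e$ with $B_I(\bar z)e<0$. For small fixed $t>0$ we have $g(x^*,\bar z+te)<0$, so $\bar z+te\in Z(x_k)$ for large $k$. Thus $\langle y_k,f(x_k,z_k)\rangle\le\langle y_k,f(x_k,\bar z+te)\rangle$. Let $k\to\infty$ and then $t\to0$.

(b) Suppose that $\varphi$ is not Lipschitz near $(x^*,y)$. Then there are $(x_k,y_k)$ and $(x_k',y_k')$ tending to $(x^*,y)$, at distance $t_k>0$ from each other, with
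$$\varphi(x_k',y_k')>\varphi(x_k,y_k)+kt_k.$$
Along a subsequence, $(x_k'-x_k)/t_k\to d$ and some $z_k\in\Psi(x_k,y_k)$ tend to a regular point. Choose $e$ with $A_Id+B_Ie<0$ at that point. By (4.1),
$$\varphi(x_k',y_k')\le\langle y_k',f(x_k',z_k+t_ke)\rangle\le\varphi(x_k,y_k)+O(t_k),$$
a contradiction.

Hence there is $(\xi,\zeta)\in\partial(-\varphi)(x^*,y)$. For $\gamma\in\Lambda(y,z)$, condition (Q) with $(\lambda,\beta)=(1,\gamma)$ gives $A^\top\gamma=-\xi-\nabla_xf(x^*,z)^\top y$, which does not depend on $\gamma$. □

### 4.2 Comparison and sharpness of lower-level solutions

**Lemma 4.2** *Let $(y,z)$ be qualified. Let $(x_k,y_k,z_k)\in\operatorname{gph}\Psi$ tend to $(x^*,y,z)$, with $0<t_k\to0$ and $(x_k-x^*)/t_k\to d$. If $B_Ie<A_Id$, then $w_k=z_k+t_ke$ lies in $Z(x^*)$ for large $k$. Moreover, for every sequence $v_k\to z$ in $Z(x^*)$,*
$$\limsup_{k\to\infty}\frac{\langle y_k,f(x^*,w_k)-f(x^*,v_k)\rangle}{t_k}\le\langle a,e\rangle+\langle b,d\rangle.$$

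*Proof* The first assertion is (4.1) with direction $-d$. Take any $e'$ with $A_Id+B_Ie'<0$. By (4.1), $v_k+t_ke'\in Z(x_k)$ for large $k$, so the optimality of $z_k=w_k-t_ke$ gives
$$\langle y_k,f(x_k,w_k-t_ke)\rangle\le\langle y_k,f(x_k,v_k+t_ke')\rangle.$$
Use strict differentiability at $(x^*,z)$ to compare the two sides with their values at $(x^*,w_k)$ and $(x^*,v_k)$. The terms in $\nabla_xf$ cancel, leaving
$$\langle y_k,f(x^*,w_k)-f(x^*,v_k)\rangle\le t_k\langle a,e+e'\rangle+o(t_k).$$
Divide by $t_k$, pass to the upper limit, and take the infimum over $e'$ by (4.2). □

**Lemma 4.3** *Let $(y,z)$ be qualified, and put $h(w)=\langle y,f(x^*,w)-f(x^*,z)\rangle$. There is $c>0$ such that*
$$h(w)\ge c\operatorname{dist}(w,\Psi(x^*,y))\qquad\text{for all }w\in Z(x^*)\text{ near }z.$$

*Proof* Otherwise there are $\bar u_k\to z$ in $Z(x^*)$ with $kh(\bar u_k)<\operatorname{dist}(\bar u_k,\Psi(x^*,y))$. Let $u_k$ minimize $h+\|\cdot-\bar u_k\|/k$ on $Z(x^*)$. Since $h\ge0$ there,
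$$\|u_k-\bar u_k\|\le kh(\bar u_k)<\operatorname{dist}(\bar u_k,\Psi(x^*,y)).$$
Thus $u_k\to z$ and $u_k\notin\Psi(x^*,y)$, so $0<t_k:=h(u_k)\to0$. Minimality and the triangle inequality give
$$h(w)\ge t_k-\|w-u_k\|/k\qquad\text{for all }w\in Z(x^*).\tag{4.3}$$

By (C), there are $(x_k,y_k,z_k)\in\operatorname{gph}\Psi$ within $O(t_k)$ of $(x^*,y,u_k)$. Pass to a subsequence with $(x_k-x^*)/t_k\to d$. By (4.2) applied to $-d$, choose $e$ with $B_Ie<A_Id$ and $\langle a,e\rangle+\langle b,d\rangle<1/2$. Lemma 4.2 with $v_k=z$ shows that, for large $k$, the point $w_k=z_k+t_ke$ lies in $Z(x^*)$ and
$$h(w_k)\le t_k/2+\langle y-y_k,f(x^*,w_k)-f(x^*,z)\rangle=t_k/2+o(t_k).$$
But $\|w_k-u_k\|=O(t_k)$, so (4.3) gives $h(w_k)\ge t_k-o(t_k)$, a contradiction. □

### 4.3 A multiplier rule

**Proposition 4.1** *Let $x^*$ be upper-level regular and let $\mu\in R$. Let $W$ be a compact set of qualified pairs $(y,z)$, for each of which $z\in\Psi_o(x^*,y)$, $F(x^*,z)=\mu$, and $F$ is strictly differentiable at $(x^*,z)$. Assume:*

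**(W)** *Every sequence $x_k\to x^*$ in $X$ has a subsequence along which there are $(y_k,z_k)$ converging to a point of $W$, with $z_k\in\Psi(x_k,y_k)$ and $F(x_k,z_k)\ge\mu$.*

*Then there are $\lambda\ge0$, $\alpha\in N_G$ and, for $t=1,\dots,n+1$, pairs $(y_t,z_t)\in W$, multipliers $\beta^t\in\Gamma_\lambda(y_t,z_t)$ and $\gamma^t\in\Lambda(y_t,z_t)$, and numbers $\nu_t\ge0$ with sum $1$, such that*
$$\sum_t\nu_t\big\{\nabla_xF(x^*,z_t)-A(z_t)^\top(\beta^t-\lambda\gamma^t)\big\}+\nabla G(x^*)^\top\alpha=0.\tag{4.4}$$

*Proof* **Step 1: an exact penalty.** We claim that there is $\lambda>0$ such that every $(y,w)$ near $W$ with $w\in Z(x^*)$ admits $v\in Z(x^*)$ with
$$\max\{\|w-v\|,\ F(x^*,w)-\mu\}\le\lambda\langle y,f(x^*,w)-f(x^*,v)\rangle.\tag{4.5}$$
This inequality persists when $\lambda$ increases. By compactness, it suffices to prove it near one pair $(\bar y,\bar z)\in W$.

Let $v$ be a point of $\Psi(x^*,\bar y)$ nearest to $w$. Then $F(x^*,v)\le\mu$ and $\|v-\bar z\|\le2\|w-\bar z\|$. Let $K\ge1$ be a Lipschitz constant of $F(x^*,\cdot)$ and $f(x^*,\cdot)$ near $\bar z$. For $(y,w)$ close to $(\bar y,\bar z)$, the left side of (4.5) is at most $K\|w-v\|$, while Lemma 4.3 gives
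$$\langle y,f(x^*,w)-f(x^*,v)\rangle\ge(c-K\|y-\bar y\|)\|w-v\|\ge\tfrac c2\|w-v\|.$$
So $\lambda=2K/c$ works near this pair, and the claim follows.

**Step 2: multipliers for one direction.** With $\lambda$ from the claim, define
$$S=\{\nabla_xF(x^*,z)-A(z)^\top(\beta-\lambda\gamma)\mid(y,z)\in W,\ \beta\in\Gamma_\lambda(y,z),\ \gamma\in\Lambda(y,z)\}.$$
Let $J=\{j\mid G_j(x^*)=0\}$, and let $d$ satisfy $\langle\nabla G_j(x^*),d\rangle<0$ for all $j\in J$. We show that $\langle s,d\rangle\ge0$ for some $s\in S$.

Take $t_k\downarrow0$. Then $x_k=x^*+t_kd\in X$ for large $k$. Pass to a subsequence with $(y_k,z_k)\to(y,z)\in W$ as in (W); below, $A,B,a,b$ refer to this pair. Fix $e$ with $B_Ie<A_Id$. For large $k$ we have $w_k=z_k+t_ke\in Z(x^*)$, and (4.5) at $(y_k,w_k)$ supplies a point $v_k$. Since $z\in\Psi(x^*,y)$ and $f(x^*,\cdot)$ is bounded on $Z(x^*)$,
$$\|w_k-v_k\|\le\lambda\langle y,f(x^*,z)-f(x^*,v_k)\rangle+o(1)\le o(1).$$
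Hence $v_k\to z$. By (W) and (4.5),
$$F(x^*,w_k)-F(x_k,z_k)\le\lambda\langle y_k,f(x^*,w_k)-f(x^*,v_k)\rangle.$$
Divide by $t_k$ and apply Lemma 4.2. With the gradients of $F$ taken at $(x^*,z)$, this gives
$$\langle\lambda a-\nabla_zF,e\rangle\ge-\langle\nabla_xF+\lambda b,d\rangle\qquad\text{whenever }B_Ie-A_Id<0.$$
Lemma 2.1 now yields $\beta\in\Gamma_\lambda(y,z)$ with $-\langle\beta,Ad\rangle\ge-\langle\nabla_xF+\lambda b,d\rangle$. Since $b=A^\top\gamma$ for $\gamma\in\Lambda(y,z)$, the vector $s=\nabla_xF-A^\top(\beta-\lambda\gamma)$ is as required.

**Step 3: separation.** The derivatives defining $S$ are continuous on $W$. The multipliers $\beta,\gamma$ are uniformly bounded, because a normalized unbounded sequence would have a cluster point violating lower-level regularity. So $S$ is compact, and so is $T=S\cup\{\nabla G_j(x^*)\mid j\in J\}$.

By Step 2, no $d$ has a negative inner product with every element of $T$. The separation theorem gives $0\in\operatorname{co}T$. In such a convex combination the total weight on $S$ is positive, by upper-level regularity. Dividing by it gives $-\nabla G(x^*)^\top\alpha\in\operatorname{co}S$ for some $\alpha\in N_G$. Carathéodory's theorem gives (4.4). □

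### 4.4 Necessary optimality conditions

The following is [1, Theorem 4.4] with the two repairs described in Section 1.

**Theorem 4.1** *Let $(x^*,y^*)$ satisfy* (L)*, and let $x^*$ be upper-level regular.*

(i) (KM-stationarity) *Let $\Psi_o$ be inner semicompact at $(x^*,y^*)$, and let every point of $\Psi(x^*,y^*)$ be lower-level regular. For each $z\in\Psi_o(x^*,y^*)$, let $F$ be strictly differentiable at $(x^*,z)$ and let* (C), (Q) *hold at $(y^*,z)$.*

*Then there are $\lambda\ge0$, $\alpha\in N_G$, points $z_t\in\Psi_o(x^*,y^*)$, multipliers $\beta^t\in\Gamma_\lambda(y^*,z_t)$ and $\gamma^t\in\Lambda(y^*,z_t)$, and convex coefficients $(\nu_t)$ and $(\eta_t)$, for $t=1,\dots,n+1$, such that*
$$\begin{aligned}\sum_t\nu_t\Big\{&\nabla_xF(x^*,z_t)-\lambda\Big(\nabla_xf(x^*,z_t)^\top y^*-\sum_s\eta_s\big[\nabla_xf(x^*,z_s)^\top y^*+A(z_s)^\top\gamma^s\big]\Big)\\&-A(z_t)^\top\beta^t\Big\}+\nabla G(x^*)^\top\alpha=0.\end{aligned}\tag{4.6}$$
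*Moreover, with $\omega_t=\lambda\big(f(x^*,z_t)-\sum_s\eta_sf(x^*,z_s)\big)$, the inequality*
$$\langle y^*,\omega\rangle y^*-\omega\le0\tag{4.7}$$
*holds for $\omega=\sum_t\nu_t\omega_t$. If* (Q′) *is assumed in place of* (Q)*, it also holds for each $\omega=\omega_t$.*

(ii) (KN-stationarity) *Let $\Psi_o$ be inner semicontinuous at $(x^*,y^*,z^*)$, and let $z^*$ be lower-level regular. Let $F$ be strictly differentiable at $(x^*,z^*)$, and let* (C), (Q) *hold at $(y^*,z^*)$. Then there are $\lambda\ge0$, $\alpha\in N_G$, $\beta\in\Gamma_\lambda(y^*,z^*)$ and $\gamma\in\Lambda(y^*,z^*)$ with*
$$\nabla_xF(x^*,z^*)-A(z^*)^\top(\beta-\lambda\gamma)+\nabla G(x^*)^\top\alpha=0.\tag{4.8}$$

*Proof* Put $\mu=\varphi_p(x^*,y^*)$.

(i) Take the compact set $W=\{y^*\}\times\Psi_o(x^*,y^*)$. Inner semicompactness and Lemma 4.1(a) give the hypothesis of Lemma 4.1(b), so all pairs in $W$ are qualified.

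Given $x_k\to x^*$ in $X$, choose $y_k$ by (L). Along a subsequence, some $z_k\in\Psi_o(x_k,y_k)$ converge to a point $z$, and $F(x_k,z_k)\ge\mu$. Then $z\in\Psi(x^*,y^*)$ by Lemma 4.1(a), and $F(x^*,z)\ge\mu$. So $(y^*,z)\in W$, and (W) holds.

Apply Proposition 4.1 and set $\eta=\nu$. The terms in $\nabla_xf$ cancel in (4.6), which becomes (4.4). Also $\sum_t\nu_t\omega_t=0$, which gives (4.7). Under (Q′), fix $(\xi,\zeta)\in\partial(-\varphi)(x^*,y^*)$ as in the proof of Lemma 4.1(b). Applying (Q′) with the multipliers $(1,\gamma^t)$ gives $f(x^*,z_t)=-\zeta$ for all $t$. Hence every $\omega_t$ is zero.

(ii) Take $W=\{(y^*,z^*)\}$. By inner semicontinuity and Lemma 4.1(b), this pair is qualified. Inner semicontinuity and (L) give (W). In (4.4), put $\beta=\sum_t\nu_t\beta^t$ and $\gamma=\sum_t\nu_t\gamma^t$. These lie in the convex sets $\Gamma_\lambda(y^*,z^*)$ and $\Lambda(y^*,z^*)$. □

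**Remark 4.1** Equations (4.6) and (4.8) are the first equations of [1, (4.26)], with its sign corrected, and of [1, (4.27)]. Membership in $\Gamma_\lambda$, $\Lambda$ and $N_G$ gives the other equations and the complementarity conditions. Inequality (4.7) is [1, (4.7)]. To obtain the $n+l+1$ terms used there, repeat terms with coefficient zero and put $\lambda_t=\lambda$.

Part (ii) does not need the closedness of $\operatorname{co}N_{\operatorname{gph}\Psi}(x^*,y^*,z^*)$ assumed in [1]. In part (i), the derivative $\nabla_xf$ can be eliminated altogether.

Under (M), several weights must be allowed.

**Theorem 4.2** *Let $x^*$ be an upper-level regular local minimizer of $\varphi_{pp}$ on $X$. For every $y\in Y$, let $\Psi_o$ be inner semicompact at $(x^*,y)$ and let all points of $\Psi(x^*,y)$ be lower-level regular. Put*
$$W=\{(y,z)\mid y\in Y,\ z\in\Psi(x^*,y),\ F(x^*,z)=\varphi_{pp}(x^*)\}.$$
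*For each $(y,z)\in W$, let $F$ be strictly differentiable at $(x^*,z)$ and let* (C), (Q) *hold. Then the conclusion of Proposition 4.1 holds for this $W$.*

*Proof* Put $\mu=\varphi_{pp}(x^*)$. The set $W$ is compact. Its pairs satisfy $z\in\Psi_o(x^*,y)$ and are qualified by Lemma 4.1. Given $x_k\to x^*$ in $X$, choose $y_k\in Y$ attaining $\varphi_{pp}(x_k)$, which is at least $\mu$ for large $k$. Along a subsequence, $y_k\to y$ and some $z_k\in\Psi_o(x_k,y_k)$ converge to a point $z$. Lemma 4.1(a) and $F(x^*,z)\ge\mu$ give $(y,z)\in W$. So (W) holds. □

When the components of $f(x,\cdot)$ and $g(x,\cdot)$ are convex for $x\in X$, Theorem 4.2 is a necessary condition for local solutions of (1.1).

## 5 Counterexamples with linear multiobjective lower-level problems

In all three examples $n=1$, $l=2$, $G(x)=x^2-1$ and $x^*=0$, so that $\alpha=0$. Hypotheses 1 and 2, both regularity conditions and inner semicompactness hold in each. By the *gap* we mean $\langle y,f(x,z)\rangle-\varphi(x,y)$.

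**Example 5.1** (The sign) Let
$$F=x-z,\qquad f=(z,z),\qquad g=(x-z,\ z-2),\qquad y^*=(1,0).$$
Near $X\times Y$ we have $\Psi=\Psi_o=\{x\}$, $\varphi=(y_1+y_2)x$ and $\varphi_p=0$. So both (L) and (M) hold. The gap is $(y_1+y_2)(z-x)$, which gives (C) at $(y^*,0)$. The premise of (Q′) forces $\beta=(\lambda,0)$, $\xi=-1$ and $\zeta=0$, so (Q′) holds.

All lower-level points in the stationarity system equal $0$. The multiplier equations force $\gamma^s=(1,0)$ and $\beta^t=(1+\lambda_t,0)$. With the printed plus sign before $A(z_t)^\top\beta^t$, the first equation of [1, (4.26)] reads $\sum_t\nu_t(2+2\lambda_t)=0$, which is impossible. With the minus sign it holds.

**Example 5.2** (The solution concept) Let
$$F=xz+z^2,\qquad f=(1-z,\ z-1),\qquad g=(z-1,\ -z-1).$$
Then $\Psi_{\rm wef}(x)=[-1,1]$ and $\varphi_{pp}(x)=1+|x|$. So $(x^*,z^*)=(0,1)$ solves (1.1) globally, and (M) holds with $y^*=(1,0)$.

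Near $(0,y^*)$ we have $\Psi=\Psi_o=\{1\}$ and $\varphi=0$. Thus $\Psi_o$ is inner semicontinuous, and the normal cone to $\operatorname{gph}\Psi$ is a line. The gap is $(y_1-y_2)(1-z)$, so (C) holds. Both sides of the identities in (Q′) vanish.

Since $f$ and $g$ do not depend on $x$, the first equation of each stationarity system reads $\nabla_xF(0,1)=0$. But $\nabla_xF(0,1)=1$. Hence both parts of [1, Theorem 4.4] fail under (M), and so do both parts of [1, Corollary 4.1], whichever sign is used.

Proposition 4.1 does apply, with $W=\{((1,0),1),((0,1),-1)\}$, and (4.4) holds with equal coefficients on the two pairs. Here the proposition is more flexible than Theorem 4.2, whose assumption (C) fails at the worst-case pairs with $y_1=y_2$.

**Example 5.3** (The weight inequality) Under (Q) alone, (4.7) cannot be required for each $t$ separately. Let $z=(u,v)\in[-2,2]\times[0,1]$, described by four affine constraints, and let
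$$F=x(2u-1)-(u^2-1)^2+v,\qquad f=(v+u,\ v-u),\qquad y^*=(1,1)/\sqrt2.$$
Then $\Psi(x,y^*)=[-2,2]\times\{0\}$ and $\Psi_o(0,y^*)=\{(\pm1,0)\}$. Condition (L) holds because $\varphi_p(x,y^*)\ge\max\{x,-3x\}\ge0=\varphi_p(0,y^*)$. Near the two worst-case pairs the gap is at least $v+|y_1-y_2|/2$, which gives (C). Condition (Q) holds because the lower level does not depend on $x$.

Allow arbitrary points $z_t=(u_t,0)$ and $z_s$ of $\Psi(0,y^*)$ and separate numbers $\lambda_t$, as in [1]. Nonemptiness of $\Gamma_{\lambda_t}(y^*,z_t)$ forces $\lambda_t>0$ and $u_t\ne1/2$. We have $\omega_t=\lambda_t(u_t-\bar u)(1,-1)$, where $(\bar u,0)=\sum_s\eta_sz_s$. So (4.7) for every $t$ forces all $u_t=\bar u$. Then (4.6) gives $\bar u=1/2$, a contradiction.

## 6 Conclusions

After one sign is corrected, the KM- and KN-stationarity conditions of [1] hold under the assumptions of that paper at all points satisfying (L), including local minimax points. They follow from one comparison estimate, Lemma 4.2, used first to obtain an exact penalty and then to obtain multipliers. No coderivative estimate is needed, nor any Lipschitz property of $\Psi$, $\varphi_p$ or $\varphi_{pp}$. At an arbitrary worst-case weight the conditions can fail. Proposition 4.1 and Theorem 4.2 give replacements with several weights.
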